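# The Exact Price of Safety in Online Bid Optimization with Return on Investment and Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertisers who learn their bids online must respect a daily budget and a minimum Return On Investment (ROI) without knowing what each bid earns or costs. Castiglioni et al. proved that, in the worst case, the pseudo-regret and the number of violations cannot both be sublinear. Their algorithms, however, are analysed under a Gaussian process prior. We ask how much revenue safety costs under that prior, and we find the answer including its leading constant. Over $T$ days, the smallest pseudo-regret compatible with $\eta$ expected violations is $(1+o(1))\,\kappa\,\Xi^2\,T/\eta$, for $\ln^5T\le\eta\le\sqrt T/\ln^3T$. Here $\kappa$ is a universal constant, and $\Xi$ is an explicit integral of the prior over the instances in which some optimal bid cannot be tried in any other feasible allocation. We also give a polynomial-time algorithm that attains the rate $T/\eta$ up to logarithmic factors and factors polynomial in the size of the campaign. For campaigns with $\Omega(\ln T)$ independent subcampaigns and a baseline with proportional expected slack, it achieves $\tilde O(\sqrt T)$ pseudo-regret and, with high probability, no violation at all. None of our results relaxes the constraints.

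## 1 Introduction

An Internet advertising campaign consists of subcampaigns whose bids are revised daily. The advertiser wants the largest revenue that respects a budget and an ROI threshold on every day. Since clicks and costs must be learned, a bidding algorithm may break these constraints while it explores. Before deploying one, a company must therefore decide how many such days it will accept, and it needs to know what each choice costs.

Castiglioni et al. [1] introduced this problem, modeling clicks and costs by Gaussian Processes (GPs). They call a policy $\eta$-safe if its expected number of violations is at most $\eta$. They give three algorithms:

- one with sublinear pseudo-regret and no safety guarantee;
- one that is safe and has linear pseudo-regret;
- one that has both properties once the constraints are relaxed, with a budget tolerance that grows linearly in the number of subcampaigns.

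They also show that no algorithm has sublinear pseudo-regret and sublinearly many violations on all instances. The proof uses an instance whose cost equals the budget exactly and a second one arbitrarily close to it. Such instances are rare under a GP prior. This leaves open what safety costs in the model for which the algorithms were designed: *what is the smallest pseudo-regret of an $\eta$-safe policy under a GP prior, and which features of the campaign determine it?*

**Original Contributions.** For every nondegenerate GP prior on finite bid sets, we prove that the smallest pseudo-regret of an $\eta$-safe policy is
$$R_T^*(\eta)=(1+o(1))\,\kappa\,\Xi^2\,\frac T\eta,\qquad \ln^5T\le\eta\le\frac{\sqrt T}{\ln^3T}.$$
Thus, doubling the accepted number of violations halves the lost revenue. The constant $\kappa\in[2,9]$ is the value of a sequential testing problem for Brownian motion. The constant $\Xi$ shows where the loss comes from. An active constraint does not by itself contribute to the leading term. It does so only when the optimal allocation contains a bid that belongs to no other feasible allocation.

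The policy attaining this constant enumerates all allocations. We therefore design a second algorithm, which runs in polynomial time and achieves the rate $T/\eta$ with explicit finite-time bounds. It also shows that many subcampaigns can make safety easier. When their number is at least logarithmic in $T$ and a baseline allocation has proportional slack in expectation, the algorithm is safe with high probability and has $\tilde O(\sqrt T)$ pseudo-regret, with zero tolerance.

## 2 Related Works

GP models for daily bid optimization were developed by Nuara et al. [2], and the ROI constraint and our notion of safety are those of [1]. Safe bandit algorithms with $\tilde O(\sqrt T)$ regret typically move gradually away from a known safe action, using convex action sets or mixtures of arms [3, 4]. Neither is available when each day's discrete allocation must be feasible. Hou et al. [5] study safe semi-bandits under a different constraint, which bounds the variance of the chosen set.

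The closest bounds on the *number* of violations are due to Chen et al. [6]. They show that optimistic policies play an unsafe arm $O(\ln T/\mathrm{gap}^2)$ times on a fixed instance. Averaging such a bound, capped at $T$, over a prior gives $\tilde O(\sqrt T)$ violations, which is only the upper end of our range. Gangrade et al. [7] and Aggarwal [8] trade regret against the cumulative *size* of the violations. Saligrama [9] derives linear regret for uniformly safe controllers whose safe experiments carry bounded information. To our knowledge, the optimal Bayesian tradeoff with the number of violations has not been determined in this literature, even for a single subcampaign.

Without constraints, Lai [10] showed that the optimal Bayesian regret is of order $\ln^2T$, with a constant that integrates the prior over ties between arms. Komiyama et al. [11] obtain an analogous formula, up to a constant factor, for simple regret. From these works we take the idea of localizing near a boundary, and from [11] the use of a screening stage that leaves a single ambiguity. Our testing problem belongs to the family of Bayes tests of power one [12], with a different sampling cost. The observation that random perturbations keep optimal solutions away from constraint boundaries is due to Beier and Vöcking [13]. Our efficient algorithm combines phased elimination [14] with the chaining of confidence intervals, which Joseph et al. [15] introduced to enforce fairness.

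## 3 Optimization Problem

A campaign has $N$ subcampaigns. Subcampaign $j$ has a finite set $X_j$ of positive bids. It can also be paused, with no clicks and no cost, like the zero bid in the constructions and experiments of [1].

An *arm* is a pair $e=(j,x)$ with $x\in X_j$. The set of arms is $E$, and $m=|E|$. Arm $e$ has expected revenue $w_e$ and expected cost $c_e$, and an *instance* is a vector $\theta=(w,c)\in\mathbb R^{2m}$. A *super-arm* is a set $S\subseteq E$ with at most one arm per subcampaign. We write $W(S)=\sum_{e\in S}w_e$ and $C(S)=\sum_{e\in S}c_e$.

We measure revenue in units that make the positive ROI threshold equal to one. Given a budget $\beta>0$, the problem is
$$G^*=\max_S W(S)\quad\text{s.t.}\quad W(S)-C(S)\ge0,\qquad \beta-C(S)\ge0. \tag{1}$$
The empty super-arm is always feasible. Let $Z=\max_S|W(S)|$, so that $-Z\le G^*-W(S)\le 2Z$ for every $S$.

For $S\neq\emptyset$, we call the two left-hand sides in (1) the *slacks* of $S$. Each is an affine function $f(\theta)=f_0+\sum_{e\in S}f_e$, where $f_e=w_e-c_e$ for ROI and $f_e=-c_e$ for the budget. A *wall* is the zero set of a slack, or of a difference $W(S)-W(S')$ with $S\ne S'$. Distinct slacks have distinct walls, and none of these is a wall of the second kind.

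**Definition 1 (Critical instance).** An instance is *critical* if it lies on exactly one wall, this wall belongs to a slack $f$ of a super-arm $S$, and $S$ is optimal. In this case $S'$ denotes the best feasible super-arm other than $S$, and $\Delta=W(S)-W(S')>0$.

**Definition 2 (Exposed arm).** At a critical instance, an arm of $S$ is *exposed* if it belongs to no other feasible super-arm. We write $J$ for the set of exposed arms.

For example, a bid with poor ROI is exposed if only one allocation can subsidize it within the budget.

A *face* $F$ is a class of critical instances on which all slacks and revenue differences have the same signs. There are finitely many faces. Each is a relatively open convex subset of its wall, and $f,S,S',J$ are constant on it. Let $\nu$ be the surface measure on the wall divided by $\|\nabla f\|$. For any vector $d$ with $\nabla f\cdot d=1$, every instance can be written uniquely as
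$$\theta=\theta_0+\mu d,\qquad f(\theta_0)=0,\qquad \mu=f(\theta),\qquad\text{and}\qquad \mathrm d\theta=\mathrm d\mu\,\nu(\mathrm d\theta_0). \tag{2}$$

## 4 Online Learning Problem Formulation

In each round $t\le T$, a possibly randomized policy selects a super-arm $S_t$. For each $e\in S_t$, it observes $w_e$ and $c_e$ with independent centered Gaussian noises of known positive variances $\sigma_e^2$ and $\sigma_c^2$.

The vectors $w$ and $c$ are independent draws of GPs restricted to the bids. We assume that their covariance matrices are positive definite, as they are for squared exponential and Matérn kernels. The density of $\theta$ is denoted by $\pi$.

**Definition 3 (Pseudo-regret and safety).** Taking expectations over the prior, the noise and the policy, let
$$R_T=\mathbb E\sum_{t=1}^T\big(G^*-W(S_t)\big),\qquad V_T=\sum_{t=1}^T\mathbb P(S_t\text{ is infeasible}).$$
A policy is *$\eta$-safe* if $V_T\le\eta$. We write $R_T^*(\eta)$ for the infimum of $R_T$ over $\eta$-safe policies.

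Two constants govern $R_T^*(\eta)$. The first depends on the campaign. On a face $F$, let $s_F^2$ be the variance of one observation of $\sum_{e\in J}f_e$. This is $|J|\sigma_c^2$ for a budget slack and $\sum_{e\in J}(\sigma_e^2+\sigma_c^2)$ for an ROI slack. The *exposure* of the campaign is
$$\Xi=\sum_F s_F\int_F\sqrt{\Delta(\theta)}\,\pi(\theta)\,\nu(\mathrm d\theta). \tag{3}$$
It is finite because $\pi$ is Gaussian. It is positive because an arm $e$ is exposed at generic instances with $c_e=\beta<w_e$ and all other costs above $\beta$. For a single arm, with prior densities $\pi_w$ and $\pi_c$,
$$\Xi=\sigma_c\,\pi_c(\beta)\int_\beta^\infty\!\sqrt y\,\pi_w(y)\,\mathrm dy+\sqrt{\sigma_e^2+\sigma_c^2}\int_0^\beta\!\sqrt y\,\pi_w(y)\pi_c(y)\,\mathrm dy .$$

The second constant is universal. Under $\mathbb P_\mu$, let $Y$ be a Brownian motion with drift $\mu$ and unit variance. A *test* is a possibly randomized stopping time $\tau\in[0,\infty]$ of $Y$. Define
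$$A(\tau)=\int_0^\infty\mathbb P_\mu(\tau<\infty)\,\mathrm d\mu,\qquad B(\tau)=\int_{-\infty}^0\mathbb E_\mu[\tau]\,\mathrm d\mu,\qquad \kappa=\inf_\tau A(\tau)B(\tau),$$
where the infimum is over tests with both integrals finite. If $\mu$ is the slack of an allocation that is abandoned at time $\tau$, then $A$ measures false alarms and $B$ measures time spent in violation.

**Lemma 1 (Testing constant).** *We have $\inf_\tau\big(A(\tau)+B(\tau)\big)=2\sqrt\kappa$ and $2\le\kappa\le9$.*

**Theorem 1 (Pseudo-regret lower bound).** *Fix the campaign and the prior. If $T\to\infty$ and $\eta\to\infty$ with $\eta\le\sqrt T/\ln^3T$, then*
$$R_T^*(\eta)\ge(1-o(1))\,\kappa\,\Xi^2\,T/\eta .$$
*For constant $\eta$, we have $R_T^*(\eta)=\Theta(T)$.*

The proof extracts a test from an arbitrary policy near each critical instance. All proofs are in Appendix A.

## 5 Proposed Methods

### 5.1 Screening and Testing

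Our first policy locates the instance well enough to leave at most one wall in doubt. It then measures the arms that are not exposed inside feasible super-arms, which causes no violation. Only the exposed arms are tested at risk.

Its inputs are a test $\tau$ and a time scale $u$. For a sufficiently large constant $K_0$, depending on the campaign, set
$$L=\ln T,\qquad \rho_n=K_0\sqrt{L/n},\qquad n_1=\lceil u/L^3\rceil,\qquad n_2=\lceil uL^3\rceil,\qquad \zeta=\rho_{n_2}.$$
To *commit* to a super-arm is to play it in all remaining rounds. Both of our algorithms halt when the horizon is reached.

**Algorithm 1: ScreenTest$(\tau,u)$**

1. *Screen.* In sweep $n=1,\dots,n_1$, play each singleton $\{e\}$ once. Let $D$ be the closed ball of radius $\rho_n$ around the empirical mean $\hat\theta$. If $D$ meets no wall, commit to the optimum of $\hat\theta$. After sweep $n_1$:
   - if $D$ meets at least two walls, commit to $\emptyset$;
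   - if it meets one wall and contains no critical instance, commit to an optimum of $\hat\theta$;
   - otherwise it meets a unique face $F$; continue with the corresponding $f,S,S',J$ and $s=s_F$.
2. *Measure.* For each $e\in S\setminus J$, play $n_2$ times a super-arm other than $S$ that contains $e$ and is feasible on $F$. From these rounds compute the empirical mean $\hat f_e$. Set $a=f_0+\sum_{e\in S\setminus J}\hat f_e-\zeta$.
3. *Test.* If $J=\emptyset$, commit to $S$ when $a\ge0$ and to $S'$ otherwise. If $J\ne\emptyset$:
   - set $\hat\Delta=\max_{\theta\in D}\big(W(S)-W(S')\big)$ and $\hat u=u\hat\Delta$;
   - play $S$ repeatedly, and let $y_k$ be $a$ plus the $k$-th new observation of $\sum_{e\in J}f_e$;
   - set $Y_{k/\hat u}=(y_1+\dots+y_k)/(s\sqrt{\hat u})$, and interpolate with independent Brownian bridges;
   - commit to $S'$ as soon as $\tau$ has stopped on this path.

### 5.2 Chained Elimination

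An efficient algorithm should work with the $m$ arms and avoid listing the super-arms. A natural plan is to explore each arm inside the best super-arm that contains it and is certified to be feasible. Ordinary elimination interferes with this plan, since a suboptimal arm may be needed to explore another arm safely. We therefore keep an arm as long as a chain of overlapping confidence intervals connects it to the best certified revenue.

For $S\ne\emptyset$, define the *margin* $\operatorname{mar}(S)=\big(\min\{\beta,W(S)\}-C(S)\big)/|S|$. With $\max\emptyset=-\infty$, let
$$G_e(z)=\max\{W(S):e\in S,\ \operatorname{mar}(S)\ge z\}.$$
The inputs are $\delta\in(0,1)$, an integer $K\ge0$, and a super-arm $P_e\ni e$ for each arm, called its *probe*. Singletons are valid probes. Let $\sigma$ be the largest noise standard deviation, and set $\varepsilon_k=\sigma3^{-k}$ and $n_0=\lceil32\ln(4mT^2/\delta)\rceil$.

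**Algorithm 2: ChainElim$(\delta,K)$**

Initialize $E_0=E$ and $S_e=P_e$. In each phase $k=0,\dots,K$:

1. For each $e\in E_k$, play $S_e$ for $9^kn_0$ rounds. Estimate $w_e$ and $c_e$ by their averages over these rounds, rounded to the nearest multiple of $\varepsilon_k/2$.
2. Define $\hat G_e$ like $G_e$, using the estimates and only super-arms contained in $E_k$. For $e\in E_k$, set
$$\underline G_e=\hat G_e(2\varepsilon_k)-N\varepsilon_k,\qquad \overline G_e=\hat G_e(-\varepsilon_k)+N\varepsilon_k .$$
Let $S_e$ attain $\hat G_e(2\varepsilon_k)$ if this value is finite, and let $S_e=P_e$ otherwise.
3. Set $\ell=\ell_0=\max\{0,\max_{e\in E_k}\underline G_e\}$. While some $e\in E_k$ has $\underline G_e<\ell\le\overline G_e$, replace $\ell$ by $\underline G_e$.
4. Set $E_{k+1}=\{e\in E_k:\overline G_e\ge\ell,\ \overline G_e>-\infty\}$.

After phase $K$, commit to the $S_e$ with the largest $\underline G_e$ over $e\in E_K$ if this value is positive, and to $\emptyset$ otherwise.

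Line 2 uses dynamic programming, as in the optimization subroutine of [1]. For each $e$, we scan the subcampaigns and store one partial allocation for each reachable pair of estimated revenue and cost. If the estimates are bounded by $b$ in absolute value, there are $O((1+Nb/\varepsilon_k)^2)$ such pairs. Every completed phase has $\varepsilon_k\ge\sigma/\sqrt T$. Hence the expected running time is polynomial in $m$, $T$, and the prior means and standard deviations measured in units of $\sigma$.

## 6 Theoretical Guarantees

### 6.1 Guaranteeing the Optimal Constant: ScreenTest

**Theorem 2 (Exact pseudo-regret/safety tradeoff).** *Fix the campaign and the prior. If $T\to\infty$ and $\ln^5T\le\eta\le\sqrt T/\ln^3T$, then*
$$R_T^*(\eta)=(1+o(1))\,\kappa\,\Xi^2\,T/\eta .$$
*More precisely, let $\tau$ be a test with $A(\tau),B(\tau)<\infty$, let $\xi>0$, and set $\sqrt u=\eta/\big((1+\xi)B(\tau)\,\Xi\big)$. Then ScreenTest$(\tau,u)$ is $\eta$-safe for large $T$ and satisfies*
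$$R_T\le\big((1+\xi)A(\tau)B(\tau)+o(1)\big)\,\Xi^2\,T/\eta .$$

Faces without exposed arms have $s_F=0$ and do not contribute to the constant. On the other faces, the test runs on a time scale proportional to the revenue $\Delta$ at stake. This allocation of the accepted violations produces the square root in (3).

### 6.2 Guaranteeing the Optimal Rate in Polynomial Time: ChainElim

Let $\Gamma$ be the prior covariance matrix of $c$, and define
$$H=\min\big\{\sqrt{g^\top\Gamma^{-1}g}:\ g_e\ge1\text{ for all }e\big\},\qquad \Lambda=H\,\mathbb E[Z]+N .$$
The quantity $H$ can remain bounded as the bid grid is refined, even though $\Gamma$ becomes ill-conditioned. Indeed, suppose that the subcampaigns are independent and that their cost kernels take values in $[k_{\min},k_{\max}]$ with $k_{\min}>0$. Take $g=\Gamma y$, where $y$ equals $1/k_{\min}$ at one bid per subcampaign and zero elsewhere. This gives $H\le\sqrt{Nk_{\max}}/k_{\min}$.

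**Theorem 3 (ChainElim pseudo-regret and safety).** *Let $q=3^K$. For every $T$, ChainElim$(\delta,K)$ satisfies*
$$R_T\le\frac{3\Lambda\sigma T}{q}+68\,m^2n_0\Lambda\sigma\,(q-1)+2(mn_0+1)\,\mathbb E[Z],$$
$$V_T\le\delta+\min\Big\{mn_0\big(1+14\sigma H(q-1)\big),\ \ T\,\mathbb P(\text{some probe is infeasible})\Big\}.$$

Given $\eta\ge2(1+mn_0)$, choose the largest $q\le\sqrt T$ for which the first bound on $V_T$ is at most $\eta$. The resulting policy is $\eta$-safe and has pseudo-regret $\tilde O(T/\eta+\sqrt T)$, with factors polynomial in $m,\sigma,H$ and $\mathbb E[Z]$. By Theorem 1, the dependence on $T$ and $\eta$ is optimal up to logarithms throughout the range of Theorem 2.

### 6.3 Guaranteeing Safety without Tolerance in Large Campaigns

**Corollary 1 (Large campaigns).** *Suppose that the subcampaigns are independent under the prior, and that each $w_e$ and $c_e$ has mean in $[-b,b]$ and variance at most $b^2$. Suppose also that both slacks of some super-arm $S_0$ have prior mean at least $\gamma N$, where $\gamma>0$. If*
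$$N\ge16\,(b/\gamma)^2\ln(4mT/\delta),$$
*then ChainElim$(\delta/2,K)$, with suitable probes and $K$, is $\delta$-safe and satisfies*
$$R_T\le77\,\Lambda\sigma m\sqrt{n_0T}+2(mn_0+1)\,\mathbb E[Z].$$

For such campaigns, the linear pseudo-regret in Theorem 1 can set in only at horizons exponential in $N$.

## 7 Conclusions and Future Works

We have determined the revenue that an advertiser gives up by limiting the number of violations under a GP prior. The loss is inversely proportional to that number. Its constant factors into a universal testing constant and the square of the campaign's exposure. The rate is attainable in polynomial time, and in large campaigns with a reliable baseline, safety needs no tolerance.

Our guarantees are averages over the prior, and the exact constant concerns a fixed campaign with finitely many bids. We do not have a closed form for $\kappa$, and we have not optimized the polynomial factors in Theorem 3. Continuous bid sets and the window $\eta\asymp\sqrt T$ are not covered by Theorem 2.

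## A Omitted Proofs

Throughout, $\Phi$ is the standard normal distribution function.

### A.1 Proofs Omitted from Section 4

**Proof of Lemma 1.** For $\alpha>0$, the process $Y_{\alpha^2t}/\alpha$ is a Brownian motion with drift $\alpha\mu$. Running $\tau$ on it gives a test of $Y$ with integrals $A(\tau)/\alpha$ and $\alpha B(\tau)$. Optimizing over $\alpha$ proves the first claim.

*Lower bound.* Let $\mu>0$ and $y=\mathbb E_{-\mu}[\tau]<\infty$. A change of measure, Jensen's inequality and Wald's identity give
$$\mathbb P_\mu(\tau<\infty)=\mathbb E_{-\mu}\big[e^{2\mu Y_\tau}\big]\ge e^{-2\mu^2y}.$$
Substituting $v=\sqrt2\mu$, we obtain
$$A(\tau)+B(\tau)\ge\int_0^\infty\min_{y\ge0}\big(y+e^{-2\mu^2y}\big)\,\mathrm d\mu=\frac1{\sqrt2}\Big(1+\int_1^\infty\frac{1+2\ln v}{v^2}\,\mathrm dv\Big)=2\sqrt2 .$$
Hence $\kappa\ge2$.

*Upper bound.* Let $\tau^\circ$ stop when $Y_t\le t-1$, or when $Y_t\le-1/i-i^2t$ for some integer $i\ge1$. For $x,v>0$, a Brownian motion with drift $v$ reaches $-x$ with probability $e^{-2vx}$, and one with drift $-v$ reaches it in expected time $x/v$. Therefore
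$$A(\tau^\circ)\le\tfrac32+\sum_{i\ge1}\tfrac i2e^{-2i}<1.6 .$$
For $y\ge0$, the first boundary gives $\mathbb E_{-y}[\tau^\circ]\le1/(1+y)$. For $y\ge2$, the boundary with $i=\lfloor\sqrt{y/2}\rfloor$ gives $\mathbb E_{-y}[\tau^\circ]\le2/(iy)\le6y^{-3/2}$. Splitting the integral at $y=36$ yields $B(\tau^\circ)\le\ln37+2$. Thus $\kappa\le9$. ∎

A policy has a finite horizon, and we control it only near a wall. The next lemma shows that these two truncations do not lower the value of the testing problem.

**Lemma 2 (Truncated tests).** *Let*
$$I(\tau;r,h)=\int_0^r\mathbb P_\mu(\tau<h)\,\mathrm d\mu+\int_{-r}^0\mathbb E_\mu[\tau\wedge h]\,\mathrm d\mu .$$
*Then $\inf_\tau I(\tau;r,h)\ge2\sqrt\kappa-o(1)$ as $r,h\to\infty$.*

**Proof.** Since $I$ is nondecreasing in $r$ and $h$, we may take $h=r$. Call the two integrals $I_1$ and $I_2$. We may assume $I_2\le6$, as otherwise Lemma 1 gives the claim.

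Fix $\xi>0$ and rescale $\tau^\circ$ so that $A(\tau^\circ)\le\xi$. On $(-\infty,0]$, the function $g(\mu)=\mathbb E_\mu[\tau^\circ]$ is integrable and bounded by some $\bar g$. Put $t_0=r^{-3/2}$ and define a test $\tau_1$ as follows.

- If $\tau\ge r$, start a fresh copy of $\tau^\circ$ on the increments of $Y$ after time $r$.
- If $\tau<r$, observe for a further time $t_0$. Stop if the increment of $Y$ over this interval is at most $rt_0/2$. Otherwise start a fresh copy of $\tau^\circ$.

Let $\tau_2=\tau_1\wedge\tau^\circ$, where this last copy of $\tau^\circ$ runs from time zero. A union bound and the strong Markov property give
$$A(\tau_2)\le2\xi+I_1+\int_r^\infty\Phi\big(-(\mu-r/2)\sqrt{t_0}\big)\,\mathrm d\mu .$$
The last integral equals $r^{3/4}\int_{r^{1/4}/2}^\infty\Phi(-y)\,\mathrm dy=o(1)$.

For $\mu<-r$, we use $\mathbb E_\mu[\tau_2]\le g(\mu)$. For $-r\le\mu\le0$, a fresh copy is started with probability at most $\mathbb E_\mu[\tau\wedge r]/r+\Phi(-r^{1/4}/2)$. Hence
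$$B(\tau_2)\le\int_{-\infty}^{-r}g(\mu)\,\mathrm d\mu+I_2+rt_0+\bar g\Big(\frac6r+r\,\Phi(-r^{1/4}/2)\Big)=I_2+o(1).$$
The error terms do not depend on $\tau$. By Lemma 1, $2\sqrt\kappa\le I_1+I_2+2\xi+o(1)$. Since $\xi$ is arbitrary, the claim follows. ∎

**Proof of Theorem 1.** We assign the price $p=\kappa\,\Xi^2T/\eta^2$ to a violation. Then $T/p\to\infty$ and $p=\Omega(\ln^6T)$. For an arbitrary policy, let
$$\mathcal L=\sum_{t=1}^T\big(G^*-W(S_t)+p\,\mathbf 1\{S_t\text{ is infeasible}\}\big),\qquad\text{so that}\qquad\mathbb E[\mathcal L]=R_T+pV_T .$$
Each summand is at least $-(Z-p)^+$, and $T\,\mathbb E[(Z-p)^+]\to0$ by the Gaussian tail bound. When bounding $\mathbb E[\mathcal L]$ from below, we may therefore discard any set of instances at a cost of $o(1)$.

*Localization.* Fix $\xi\in(0,1)$. In each face $F$ with $J\neq\emptyset$, choose a compact set $F_0$. Write $s=s_F$, and let $\Sigma$ be the diagonal covariance matrix of the noise. Let $d$ equal $\Sigma\nabla f/s^2$ on the coordinates of the arms in $J$, and zero elsewhere. Then $\nabla f\cdot d=1$.

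Consider the tubes $\{\theta_0+\mu d:\theta_0\in F_0,\ |\mu|\le r\}$. For a small enough $r>0$, they are pairwise disjoint and each meets only its own wall. We may also assume that, on each tube,
$$\pi(\theta)\ge(1-\xi)\pi(\theta_0),\qquad W(S)-W(S')\ge(1-\xi)\Delta(\theta_0).$$
For large $T$, we have $p\ge3Z/\xi$ on all tubes, so every summand of $\mathcal L$ is nonnegative there.

Fix $\theta_0\in F_0$ and write $\Delta=\Delta(\theta_0)$. Let $M$ be the number of rounds in which the policy plays an arm of $J$. If $\mu<0$, all these rounds are violations, because $S$ is infeasible and the arms of $J$ are exposed. If $\mu>0$, then $S$ is optimal, and it is not played in the other $T-M$ rounds. Each of those rounds adds at least $\min\{W(S)-W(S'),\,p-Z\}$ to $\mathcal L$. Consequently,
$$\mathcal L\ge(1-\xi)\big(pM\,\mathbf 1\{\mu<0\}+\Delta\,(T-M)\,\mathbf 1\{\mu>0\}\big). \tag{4}$$

*Reduction to a test.* In this paragraph, vectors are restricted to the coordinates of $J$. A full observation of these coordinates is a Gaussian vector $O$ with mean $\theta_0+\mu d$ and covariance $\Sigma$. The variable $y=\nabla f\cdot(O-\theta_0)$ has law $\mathcal N(\mu,s^2)$. The residual $O-\theta_0-yd$ is centered, and its covariance with $y$ is $\Sigma\nabla f-s^2d=0$. It is thus independent of $y$, and its law does not depend on $\mu$. The observations of arms outside $J$ also have laws that do not depend on $\mu$.

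Put $u=\Delta T/p$, and let $Y$ have drift $\mu\sqrt u/s$. We can simulate the policy on $\theta_0+\mu d$ without knowing $\mu$. The $k$-th time it plays an arm of $J$, we take $y=s\sqrt u\,(Y_{k/u}-Y_{(k-1)/u})$, rebuild $O$ with an independent residual, and reveal the required coordinates. All other observations come from independent randomness. The simulation reads $Y$ up to time $M/u$, so $M/u$ is a test.

Now $T-M\ge(1-\xi)T\,\mathbf 1\{M<\xi T\}$ and $pu=\Delta T$. Integrating (4) and rescaling the drift gives
$$\int_{-r}^r\mathbb E[\mathcal L\mid\theta_0+\mu d]\,\mathrm d\mu\ge(1-\xi)^2\,s\sqrt{\Delta pT}\;I\Big(\frac Mu;\frac{r\sqrt u}s,\frac{\xi p}\Delta\Big).$$
The last two arguments of $I$ tend to infinity uniformly on $F_0$. By Lemma 2 and (2),
$$\mathbb E[\mathcal L]\ge(1-\xi)^3\big(2\sqrt\kappa-o(1)\big)\sqrt{pT}\,\sum_Fs_F\int_{F_0}\sqrt\Delta\,\pi\,\mathrm d\nu-o(1).$$

*Conclusion.* Letting $\xi\to0$ and letting each $F_0$ exhaust $F$, we obtain, uniformly over policies,
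$$R_T+pV_T\ge(2-o(1))\,\Xi\sqrt{\kappa pT}=(2-o(1))\,\kappa\,\Xi^2T/\eta .$$
An $\eta$-safe policy has $pV_T\le\kappa\,\Xi^2T/\eta$, which proves the first claim.

For constant $\eta$, always playing $\emptyset$ gives $R_T^*(\eta)=O(T)$. Suppose that $\liminf_T R_T^*(\eta)/T\le0$. Then $\eta_T=\max\{R_T^*(\eta)/T,\,1/\ln T\}^{-1/2}$ tends to infinity along a subsequence. Along it, the first claim gives
$$T/\eta_T^2\ge R_T^*(\eta)\ge R_T^*(\eta_T)=\Omega(T/\eta_T),$$
which is a contradiction. ∎

### A.2 Proofs Omitted from Section 6.1

**Proof of Theorem 2.** Write $A=A(\tau)$ and $B=B(\tau)$. We show that
$$R_T\le(A\,\Xi+o(1))\,T/\sqrt u,\qquad V_T\le(B\,\Xi+o(1))\sqrt u . \tag{5}$$
Substituting the value of $u$ then proves the claim about ScreenTest. The formula for $R^*_T(\eta)$ follows from Theorem 1 by letting $AB\to\kappa$ and $\xi\to0$.

Since $\sqrt u=\Theta(\eta)$, we have $\sqrt u=\Omega(L^5)$ and $u=O(T/L^6)$. Moreover,
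$$\rho:=\rho_{n_1}=\Theta(L^2/\sqrt u)\to0,\qquad\zeta=O\big(1/(L\sqrt u)\big).$$
We call a contribution *negligible* if it adds $o(T/\sqrt u)$ to $R_T$ and $o(\sqrt u)$ to $V_T$.

Draw all noise in advance, independently of $\theta$, with separate sequences for each step and face. Let $\mathcal E$ be the event that $\|\hat\theta-\theta\|\le\rho_n$ after every sweep $n\le n_1$, and that $|\sum_{e\in S\setminus J}(\hat f_e-f_e)|\le\zeta$ for every face. This event depends only on the noise of Steps 1 and 2. For large $K_0$, its complement has probability $O(T^{-2})$ and is negligible. From now on we work on $\mathcal E$.

For $i\in\{1,2\}$, let $\mathcal W_i(x)$ be the set of instances within distance $x$ of at least $i$ distinct walls. The walls are finitely many distinct hyperplanes, $\pi$ is Gaussian, and $Z$ grows at most linearly in $\theta$. Therefore
$$\mathbb E\big[(1+Z)\,\mathbf 1\{\theta\in\mathcal W_i(x)\}\big]=O(x^i). \tag{6}$$

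*The sweeps.* Sweep $n+1$ takes place only if $\theta\in\mathcal W_1(2\rho_n)$. By (6), the expected pseudo-regret and violations of all sweeps are
$$O\Big(1+\sum_{n<n_1}\rho_n\Big)=O(\sqrt{n_1L})=O(\sqrt u/L),$$
which is negligible.

*The commitments in Step 1.* There are four cases, and none causes a violation.

- If $D$ meets no wall, the optimum is constant on $D$, and there is no regret.
- If $D$ meets at least two walls, then $\theta\in\mathcal W_2(2\rho)$. Playing $\emptyset$ costs $O(T\rho^2)$ in expectation.
- If $D$ meets only the wall of a revenue difference, the feasible set is constant on $D$. The regret per round is $O(\rho)$ on an event of probability $O(\rho)$, so the cost is again $O(T\rho^2)$.
- Suppose $D$ meets only the wall of a slack of some $S$ and contains no critical instance. The revenue ranking and the signs of all other slacks are constant on $D$, and $S$ is not optimal on the wall. So, throughout $D$, either $S$ violates its other constraint or another feasible super-arm beats it. The optimum is therefore constant on $D$.

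The total is $O(T\rho^2)=O(TL^4/u)$, which is negligible.

*Step 2.* The super-arms played are feasible throughout $D$. This step requires $\theta\in\mathcal W_1(2\rho)$, so its expected pseudo-regret is $O(n_2\rho)=O(L^5\sqrt u)$. This is negligible because $u=O(T/L^6)$.

*Step 3.* Fix a face $F$. We use the coordinates (2), with $d$ equal to minus the unit vector of one cost $c_e$, $e\in S$. With this choice, revenues do not depend on $\mu$. We extend $\Delta(\theta_0)=W(S)-W(S')$ to the whole wall. If Step 3 is reached with face $F$, then, for a constant $K_1$,
$$|\mu|\le K_1\rho,\qquad\operatorname{dist}(\theta_0,F)\le K_1\rho,\qquad0<\Delta\le\hat\Delta\le\Delta+K_1\rho . \tag{7}$$
Also, $a+\sum_{e\in J}f_e=\mu-\chi$, where $\chi=\zeta-\sum_{e\in S\setminus J}(\hat f_e-f_e)\in[0,2\zeta]$. Once we fix $\theta_0$ and the noise of Steps 1 and 2, neither $\chi$ nor $\hat\Delta$ depends on $\mu$.

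Suppose first that $J\ne\emptyset$. The constructed path is then a Brownian motion with drift $(\mu-\chi)\sqrt{\hat u}/s$.

If $\mu\ge0$, both $S$ and $S'$ are feasible and $S$ is optimal. There is no violation, and the regret is at most $T\Delta\,\mathbf 1\{\tau<\infty\}$. Its conditional expectation, integrated over $\mu\ge0$, is at most
$$T\Delta\Big(2\zeta+\frac{sA}{\sqrt{\hat u}}\Big)\le\frac T{\sqrt u}\Big(sA\sqrt\Delta+2\zeta\sqrt u\,\Delta\Big). \tag{8}$$

If $\mu<0$, then $S'$ is optimal and $W(S)>W(S')$. The regret is nonpositive, and there are at most $\hat u\tau+1$ violations. Their conditional expectation, integrated over $-K_1\rho\le\mu<0$, is at most
$$K_1\rho+sB\sqrt{\hat u}\le K_1\rho+\sqrt u\,sB\sqrt{\Delta+K_1\rho}. \tag{9}$$

If $J=\emptyset$, the policy selects $S'$ whenever $\mu<0$ and $S$ whenever $\mu\ge2\zeta$. So (8) and (9) hold in this case with $s=0$.

Multiply the right-hand sides of (8) and (9) by $\sup_{|\mu|\le K_1\rho}\pi(\theta_0+\mu d)$, and integrate with respect to $\nu$ over the points $\theta_0$ allowed by (7). We have $\rho\to0$ and $\zeta\sqrt u\to0$, and the relative boundary of $F$ is $\nu$-null. By dominated convergence, the two integrals equal
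$$\frac T{\sqrt u}\Big(A\,s_F\int_F\sqrt\Delta\,\pi\,\mathrm d\nu+o(1)\Big)\qquad\text{and}\qquad\sqrt u\,\Big(B\,s_F\int_F\sqrt\Delta\,\pi\,\mathrm d\nu+o(1)\Big).$$
Summing over the faces proves (5). ∎

### A.3 Proofs Omitted from Sections 6.2 and 6.3

**Lemma 3 (Cost shift).** *Let $\varphi:\mathbb R^m\to\mathbb R$ be measurable and nonincreasing in each coordinate, with values in an interval of length $b$. Then, for $z\ge0$,*
$$\mathbb E\big[\varphi(c-z\mathbf 1)-\varphi(c+z\mathbf 1)\big]\le bzH .$$

**Proof.** Let $g$ attain $H$. By monotonicity, replacing $\mathbf 1$ with $g$ can only increase the left-hand side. The laws of $c-zg$ and $c+zg$ have total variation distance $2\Phi(zH)-1\le zH$. ∎

Draw the noise of ChainElim in advance. Let $\mathcal E'$ be the event that, in each phase with $9^kn_0\le T$, every empirical average is within $\varepsilon_k/4$ of its mean. There are at most $2mT$ such averages, and each fails with probability at most $2e^{-n_0/32}$. Hence $\mathbb P(\mathcal E')\ge1-\delta/T$, and $\mathcal E'$ is independent of $\theta$.

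On $\mathcal E'$, the rounded estimates have error at most $\varepsilon_k/2$. For every super-arm contained in $E_k$, the margin is then estimated within $\varepsilon_k$ and the revenue within $N\varepsilon_k$.

Let $G(z)=\max\{0,\max_eG_e(z)\}$, so that $G(0)=G^*$. The next lemma shows that the eliminated arms are never needed again, not even to explore other arms.

**Lemma 4 (Chaining).** *On $\mathcal E'$, in every completed phase $k$, for $\varepsilon=\varepsilon_k$ and all $e\in E_k$,*
$$G_e(3\varepsilon)-2N\varepsilon\le\underline G_e\le G_e(\varepsilon),\qquad\overline G_e\le G_e(-2\varepsilon)+2N\varepsilon, \tag{10}$$
$$G(3\varepsilon)-2N\varepsilon\le\ell_0\le G(\varepsilon). \tag{11}$$

**Proof.** We prove the following invariant by induction on $k$.

> For each $z\in[0,3\varepsilon_k]$, every nonempty super-arm with margin at least $z$ that attains $G(z)$, or attains $G_e(z)$ for some $e\in E_k$, is contained in $E_k$.

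The invariant is trivial for $k=0$. Suppose it holds for $k$. The upper bounds in (10) and (11) follow from the accuracy of the estimates. For the lower bounds, a maximizer at $z=3\varepsilon$ lies in $E_k$ by the invariant and has estimated margin at least $2\varepsilon$.

When the loop in Line 3 ends, every $e$ with $\overline G_e\ge\ell$ also has $\underline G_e\ge\ell$. Take $z\in[0,\varepsilon]=[0,3\varepsilon_{k+1}]$. If $S$ attains $G_e(z)$ for some $e\in E_{k+1}$, then
$$W(S)\ge G_e(\varepsilon)\ge\underline G_e\ge\ell .$$
If $S$ attains $G(z)$, then $W(S)\ge G(\varepsilon)\ge\ell_0\ge\ell$.

In either case, $S\subseteq E_k$ and its estimated margin is at least $-\varepsilon$. Every $e'\in S$ therefore has $\overline G_{e'}\ge W(S)\ge\ell$. Hence $S\subseteq E_{k+1}$. ∎

**Proof of Theorem 3.** The complement of $\mathcal E'$ contributes at most $\delta$ to $V_T$ and $2\,\mathbb E[Z]$ to $R_T$. Phase 0 contributes at most $mn_0$ and $2mn_0\,\mathbb E[Z]$, respectively. We now work on $\mathcal E'$ and consider phase $k+1$, writing $\varepsilon=\varepsilon_k$.

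*Safety.* A super-arm with estimated margin at least $2\varepsilon$ is feasible, so only probes can cause violations. This proves the second bound on $V_T$.

For the first bound, let $h_e=\max_{S\ni e}\operatorname{mar}(S)$, and call $e$ *borderline* if $-3\varepsilon\le h_e<3\varepsilon$. By (10), an arm with $\overline G_e>-\infty$ and $\underline G_e=-\infty$ is borderline. So the algorithm falls back on a probe only for borderline arms.

Raising every cost by $z$ lowers every margin by exactly $z$. Since $w$ and $c$ are independent, we can apply Lemma 3 to $\mathbf 1\{h_e\ge0\}$ conditionally on $w$. It shows that $e$ is borderline with probability at most $3\varepsilon H$. The expected number of violations after phase 0 is thus at most
$$\sum_{k=0}^{K-1}m\,9^{k+1}n_0\cdot3\sigma3^{-k}H\le14\,mn_0\sigma H\,(q-1).$$

*Pseudo-regret.* Let $G_e^\circ(z)=\max\{G_e(z),-3Z\}$ and $\omega_e=G_e^\circ(-3\varepsilon)-G_e^\circ(3\varepsilon)\ge0$. We claim that each round of phase $k+1$ has regret at most
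$$\omega=G(0)-G(3\varepsilon)+2N\varepsilon+\sum_{e\in E}(\omega_e+4N\varepsilon).$$

If some arm $e$ is borderline, then $\omega_e\ge2Z$ and the claim is immediate. Otherwise, (10) shows that each $e\in E_k$ with $\overline G_e>-\infty$ has a finite $\underline G_e$ and satisfies $\overline G_e-\underline G_e\le\omega_e+4N\varepsilon$. Each arm triggers Line 3 at most once, and it lowers $\ell$ by at most $\overline G_e-\underline G_e$. Every super-arm played therefore has
$$W(S_e)\ge\underline G_e\ge\ell\ge\ell_0-\sum_{e'\in E}(\omega_{e'}+4N\varepsilon).$$
Together with (11), this proves the claim.

Given $w$, the quantities $G(0)$ and $G_e^\circ(0)$ are nonincreasing functions of $c$, with values in $[0,Z]$ and $[-3Z,Z]$. Lemma 3 gives
$$\mathbb E[G(0)-G(3\varepsilon)]\le3\varepsilon H\,\mathbb E[Z],\qquad\mathbb E[\omega_e]\le12\varepsilon H\,\mathbb E[Z].$$
Hence $\mathbb E[\omega]\le15\,m\Lambda\varepsilon$, and phases $1,\dots,K$ contribute at most
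$$\sum_{k=0}^{K-1}m\,9^{k+1}n_0\cdot15\,m\Lambda\sigma3^{-k}\le68\,m^2n_0\Lambda\sigma\,(q-1).$$
The final super-arm is feasible and has revenue at least $\ell_0$. By (11), it contributes at most $T\varepsilon_K(3H\,\mathbb E[Z]+2N)\le3\Lambda\sigma T/q$. ∎

**Proof of Corollary 1.** Let $P_e$ be obtained from $S_0$ by using $e$ in the subcampaign of $e$. Each slack of $P_e$ is Gaussian, with mean at least $\gamma N-4b$ and variance at most $2Nb^2$.

The ROI slack of $S_0$ has mean at most $2bN$, so $\gamma\le2b$. The assumption on $N$ then gives $N\ge8b/\gamma$, and both slacks of $P_e$ have mean at least $\gamma N/2$. Each of the $2m$ slacks is thus negative with probability at most
$$\exp\big(-\gamma^2N/(16b^2)\big)\le\delta/(4mT).$$
The second safety bound of Theorem 3 yields $V_T\le\delta/2+\delta/2$. The pseudo-regret bound follows by taking $q$ to be the largest power of 3 not exceeding $\max\{1,\sqrt{T/(m^2n_0)}\}$. ∎
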